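# Point-to-Hyperplane Nearest Neighbor Search: An Elementary Proof of the Hashing Bounds

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Huang, Lei, and Tung (SIGMOD 2021) introduced Nearest Hyperplane hashing (NH) for Point-to-Hyperplane Nearest Neighbor Search (P2HNNS) on unnormalized data. Their main theorem gives $O(n^{1+\rho})$ space and $O(n^\rho(d^2+\log n))$ query time, where $\rho<1$ depends on a search radius $R$. Its proof combines a quadratic embedding with a string index that is analyzed by extreme value theory.

We derive these bounds from one Gaussian identity and Markov's inequality, using a simpler scheme that stores the data in random slabs. Its time is linear in $d$, and its exponent is smaller than $\rho$. The same counting step, with a short estimate for coin tosses, also proves the theorem for NH itself. After a rescaling of the query, both schemes return, with probability at least $1/2$, a point within distance $c\max\{R,\delta^*\}$, where $\delta^*$ is the optimal distance. This is a $c$-approximation whenever $\delta^*\ge R$. The original statement places no condition on $\delta^*$, and we show that NH needs one.

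## CCS CONCEPTS

• **Theory of computation** → *Nearest neighbor algorithms*.

## KEYWORDS

Hyperplane Queries; Locality-Sensitive Hashing; Gaussian Filters

## 1 INTRODUCTION

Locality-Sensitive Hashing (LSH) [12] is a standard route to sub-linear time similarity search in high dimensions. It usually serves queries that are points. In active learning with linear classifiers, however, the query is a decision boundary [13].

Let $\mathcal D$ be a set of $n\ge2$ points in $\mathbb R^{d-1}$. A query $\mathbf q\in\mathbb R^d$ describes a hyperplane, and P2HNNS asks for the point $\mathbf p^*\in\mathcal D$ that minimizes

$$d_{P2H}(\mathbf p,\mathbf q)=\frac{|q_d+\sum_{i<d}p_iq_i|}{\sqrt{\sum_{i<d}q_i^2}}.$$

Early hyperplane hashing schemes [13, 15] assume that the data are unit vectors. Huang, Lei, and Tung [11] removed this assumption. Their main result, Theorem 3.2 of [11], is the sub-linear query bound for NH.

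Most of the work behind that theorem lies in a cited result. NH embeds the data in $\Theta(d^2)$ dimensions, hashes them to strings, and calls the Longest Circular Co-Substring scheme LCCS-LSH [14]. The analysis in [14] approximates the longest match by an extreme value distribution, applies the central limit theorem to the far points, and bounds the search time under a probabilistic model of the strings.

### 1.1 Our Contributions

We first obtain the bounds of [11] with no quadratic embedding, hash strings, or limit theorem. Our scheme, Slab Filtering (SF), keeps one list of points for each of several random slabs. A query reads the lists of the slabs best aligned with it. The one probability that matters has a closed form, so the analysis takes a few lines (Theorem 3.1). A calculus estimate then shows that the exponent is below that of NH for every bucket width (Corollary 3.1).

Because the original theorem names a particular scheme, we also prove it for NH (Section 3.4). This proof does not use SF or any result of [11, 14], and its time bounds hold in the worst case.

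The printed statement needs two corrections, concerning the radius $R$ and the scale of the query. Section 2.2 explains both. We do not treat the second scheme of [11], FH, whose query bound is not sub-linear.

### 1.2 Related Work

**LSH Frameworks.** Our counting step is that of Indyk and Motwani [12], and reading the longest matches first goes back to LSH Forest [3]. Applied to the NH hash family, the framework of [12] handles a single radius in $O(n^\rho d^2\log n)$ query time. The number of hash evaluations can be reduced by additional sampling techniques [7]. Both routes retain the quadratic embedding, and neither analyzes the index that NH uses.

**Gaussian Filters.** SF is an asymmetric locality-sensitive filter in the sense of [5, 6]. Ranking random directions by the query's projection also appears in [17]. The closest work is by Aumüller et al. [1]. On the unit sphere, if some data vector is orthogonal to the query, they find one with inner product in $[-\alpha,\alpha]$ in time $dn^{(1-\alpha^2)/(1+\alpha^2)+o(1)}$. In that setting their exponent is better than ours. Analyses of Gaussian filters, including the recent streamlined one in [4], estimate bivariate normal tails. We avoid those estimates by using complex projections and random widths.

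**Transformations.** Adding a coordinate to equalize norms comes from maximum inner product search [2, 16] and is also used in [11].

## 2 PRELIMINARIES

Real arithmetic and sampling take unit time. The space bound of [11] does not involve $d$, so we likewise exclude the input and the random vectors from the space count. With $t$ random functions, those vectors take $O(td^2)$ words for NH and $O(td)$ for SF.

### 2.1 The NH Hash Family

Extend each $\mathbf p\in\mathcal D$ to $\mathbf o=(\mathbf p;1)$, and define

$$f(\mathbf o)=\big((o_i^2)_i;(o_io_j)_{i<j}\big),\qquad g(\mathbf q)=\big((q_i^2)_i;(2q_iq_j)_{i<j}\big),\qquad M=\max_{\mathbf p\in\mathcal D}\|f(\mathbf o)\|.$$

Expanding the square gives $\langle f(\mathbf o),g(\mathbf q)\rangle=\langle\mathbf o,\mathbf q\rangle^2$. Rescaling $\mathbf q$ does not change its hyperplane, so we arrange that $\|g(\mathbf q)\|=M$ and put

$$\delta(\mathbf p)=|\langle\mathbf o,\mathbf q\rangle|,\qquad \delta^*=\delta(\mathbf p^*).$$

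For a fixed query, $\delta$ is proportional to $d_{P2H}$, so both give the same approximation ratios. By Cauchy–Schwarz, $\delta\le M$.

NH maps a data point to $\big(f(\mathbf o);\sqrt{M^2-\|f(\mathbf o)\|^2}\big)$ and the query to $(-g(\mathbf q);0)$. Both images have norm $M$, so their distance is $s(\delta(\mathbf p))$, where

$$s(r)=\sqrt{2M^2+2r^2}.\tag{1}$$

It hashes the images by $h(\mathbf x)=\lfloor(\langle\mathbf a,\mathbf x\rangle+b)/w\rfloor$, where $w>0$ is the bucket width, $\mathbf a$ is standard Gaussian, and $b$ is uniform in $[0,w)$ [8]. Averaging over $b$ and then $\mathbf a$, two vectors at distance $s$ collide with probability

$$p(s)=\mathbb E\max\{0,\,1-s|Z|/w\},\qquad Z\sim\mathcal N(0,1).\tag{2}$$

This is strictly decreasing in $s$. Given $R>0$ and $c>1$, let

$$p_1=p(s(R)),\qquad p_2=p(s(cR)),\qquad \rho=\frac{\ln(1/p_1)}{\ln(1/p_2)}.$$

NH uses $t$ independent hash functions to turn each point and the query into a circular string. It verifies the points that agree with the query on the longest runs of consecutive positions, and returns the nearest of them.

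### 2.2 The Quality Guarantee

**Definition 2.1:** *A scheme has the $(R,c)$-guarantee if, for each fixed query, with probability at least $1/2$ it returns a point $\mathbf p\in\mathcal D$ with $\delta(\mathbf p)\le c\max\{R,\delta^*\}$.*

For $\delta^*\le R$, this is the fixed-radius guarantee treated in [14]. For every $\delta^*\ge R$, it says that $d_{P2H}(\mathbf p,\mathbf q)\le c\cdot d_{P2H}(\mathbf p^*,\mathbf q)$. If $cR\ge M$, any point is a valid answer, so we assume $cR<M$ throughout.

**Theorem 2.1 (Theorem 3.2 of [11], with the radius made explicit):** *With $t=O(n^\rho)$, NH has the $(R,c)$-guarantee and can be implemented in $O(n^{1+\rho})$ space, $O(n^{1+\rho}(d^2+\log n))$ indexing time, and $O(n^\rho(d^2+\log n))$ query time. The hidden constants depend only on $w/M$.*

The constants in [11, 14] likewise depend on the collision probabilities. The statement in [11] asserts a $c$-approximation without relating the query to the radius that defines $\rho$. Read that way, it is false.

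**Example 2.1:** Take the points $\eta,2\eta,\dots,n\eta$ on a line and the $n$ queries $x=j\eta$. Each query has $\delta^*=0$, and its only $c$-approximate answer is $j\eta$. Fix $w,R,c$ with $cR<1$, and let $\eta\to0$. Then $M\to1$, the exponent $\rho$ tends to a constant below $1$, and the images of the $n$ queries converge to a single vector. For small enough $\eta$, with probability at least $1-1/n$ all these queries have the same string, and hence the same $o(n)$ candidates. Averaging over $j$, some query succeeds with probability $o(1)$ as $n\to\infty$. $\triangle$

**Remarks.** In [11] the query is scaled to have a unit normal. The squared distance between the images is then $2M^2+2\gamma\,d_{P2H}^2$, where $\gamma=M/\|g(\mathbf q)\|$. Equation 12 of [11] omits $\gamma$. Our scaling is the one under which that equation, and hence the stated $p_1$ and $p_2$, are correct. It does not change the output of NH.

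## 3 HYPERPLANE SEARCH SCHEMES

### 3.1 Overview

Both schemes store *entries* $(i,\mathbf p)$, where $1\le i\le t$ and $\mathbf p\in\mathcal D$. A query gives each entry a score. The scheme verifies the $4t$ entries of highest score, or all entries if there are fewer, and returns the nearest point found. Ties are broken arbitrarily, and any point is returned if there are no entries.

**Lemma 3.1:** *Fix a query, a threshold $\tau$, and a set of "far" points that excludes $\mathbf p^*$. Call an entry high if its score is at least $\tau$. Suppose that*

*(a) $\mathbf p^*$ has a high entry with probability at least $3/4$;*

*(b) for each $i$ and each far $\mathbf p$, the pair $(i,\mathbf p)$ is a high entry with probability at most $1/n$.*

*Then, with probability at least $1/2$, some verified point is not far.*

PROOF. The expected number of high entries of far points is at most $t$. By Markov's inequality and (a), with probability at least $1/2$ there are fewer than $4t$ of them and $\mathbf p^*$ has a high entry. Either that entry is verified, or $4t$ other high entries are, and they cannot all belong to far points. $\square$

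### 3.2 Slab Filtering

**SF Filter Family.** Let $B=\max_{\mathbf p\in\mathcal D}\|\mathbf o\|$, and form the unit vectors

$$\mathbf u=\frac{(\mathbf o;\sqrt{B^2-\|\mathbf o\|^2})}{B},\qquad \mathbf v=\frac{(\mathbf q;0)}{\|\mathbf q\|}.$$

Then $\alpha(\mathbf p)=|\langle\mathbf u,\mathbf v\rangle|=\delta(\mathbf p)/(B\|\mathbf q\|)$ lies in $[0,1]$.

A complex Gaussian of variance $\sigma^2$ has density $e^{-|x|^2/\sigma^2}/(\pi\sigma^2)$ on $\mathbb C$. Its squared modulus is exponential with mean $\sigma^2$. Let $\mathbf z\in\mathbb C^{d+1}$ have independent complex Gaussian coordinates of variance $1$, and let $W$ be an independent exponential variable of mean $1$. They define the *slab*

$$S=\{\mathbf p\in\mathcal D:\ 19\,|\langle\mathbf z,\mathbf u\rangle|^2\le W\},$$

whose score is $|\langle\mathbf z,\mathbf v\rangle|^2$. Put $\theta=19/20$.

**Lemma 3.2:** *For every $\mathbf p\in\mathcal D$ and $\tau\ge0$,*

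$$\Pr\big[\mathbf p\in S\text{ and }|\langle\mathbf z,\mathbf v\rangle|^2\ge\tau\big]=\frac1{20}\exp\Big(-\frac{\tau}{1-\theta\alpha(\mathbf p)^2}\Big).$$

PROOF. Write $\mathbf v=\pm\alpha\mathbf u+\sqrt{1-\alpha^2}\,\mathbf u'$, where $\alpha=\alpha(\mathbf p)$ and $\mathbf u'$ is a real unit vector orthogonal to $\mathbf u$. Then $X=\langle\mathbf z,\mathbf u\rangle$ and $X'=\langle\mathbf z,\mathbf u'\rangle$ are independent complex Gaussians of variance $1$.

Given $\mathbf z$, the event $\mathbf p\in S$ has probability $e^{-19|X|^2}$. Multiplying the density of $X$ by this factor gives $\frac1{20}\cdot\frac{20}{\pi}e^{-20|x|^2}$. So the event has probability $1/20$, and conditioned on it, $X$ and $X'$ are independent complex Gaussians of variances $1/20$ and $1$. Under this conditioning, $\langle\mathbf z,\mathbf v\rangle$ is a complex Gaussian of variance $\alpha^2/20+1-\alpha^2=1-\theta\alpha^2$. $\square$

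**Indexing Phase.** Draw $t$ independent slabs $S_1,\dots,S_t$ and store each as a list of point identifiers. The entries are the pairs $(i,\mathbf p)$ with $\mathbf p\in S_i$.

**Query Phase.** Sort the slabs by decreasing score, giving each entry the score of its slab. Verify the first $4t$ entries and return the nearest point.

**Theorem 3.1:** *Let $c>1$ and $0<\varepsilon<1/c$, and set*

$$\rho'=\frac{1-\theta c^2\varepsilon^2}{1-\theta\varepsilon^2},\qquad t=\lceil30n^{\rho'}\rceil.$$

*For each fixed query, with probability at least $1/2$, SF returns a point with $\alpha(\mathbf p)\le c\max\{\varepsilon,\alpha(\mathbf p^*)\}$. It uses $O(n^{1+\rho'})$ space, $O(n^{1+\rho'}d)$ indexing time, and $O(n^{\rho'}(d+\log n))$ query time, with absolute constants.*

PROOF. Let $r=\max\{\varepsilon,\alpha(\mathbf p^*)\}$, and call $\mathbf p$ far if $\alpha(\mathbf p)>cr$. If $cr\ge1$, no point is far. Otherwise take $\tau=(1-\theta c^2r^2)\ln n$. Lemma 3.2 gives condition (b) of Lemma 3.1. It also shows that each slab gives $\mathbf p^*$ a high entry with probability at least

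$$\tfrac1{20}\,n^{-(1-\theta c^2r^2)/(1-\theta r^2)}\ \ge\ \tfrac1{20}\,n^{-\rho'},$$

because the fraction in the exponent decreases with $r$. All $t$ slabs fail with probability at most $e^{-3/2}<1/4$, which gives (a).

Indexing performs $nt$ membership tests. A query computes $O(t)$ inner products and sorts $t$ numbers. $\square$

### 3.3 Comparison of the Exponents

The analysis of SF is complete. To recover the bounds of Theorem 2.1, we compare $\rho'$ with $\rho$. Let $L(s)=\ln(1/p(s))$.

**Lemma 3.3:** *For every $w>0$, the function $L(s)/s^{4/3}$ is non-increasing.*

PROOF. Let $y=w/s$, and let $\psi$ be the density of $|Z|$. Equation 2 gives

$$p=\int_0^y\Big(1-\frac xy\Big)\psi(x)\,dx,\qquad D:=-sp'(s)=\int_0^y\frac xy\,\psi(x)\,dx=\sqrt{\frac2\pi}\,\frac{1-e^{-y^2/2}}{y}.\tag{3}$$

We have $D\le p$ because $\psi$ decreases, and $D\le1-p$ because $p+D=\Pr[|Z|\le y]$. Cauchy–Schwarz gives $1-e^{-y^2/2}=\int_0^{y^2/2}e^{-x}dx\le y/2$, so $D\le1/\sqrt{2\pi}<0.4$.

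The concave function $\frac43x\ln(1/x)$ vanishes at $0$ and $1$, and exceeds $0.4$ at both $x=0.4$ and $x=0.6$. It therefore dominates $\min\{x,\,0.4,\,1-x\}$ on $[0,1]$. Hence $sL'/L=D/(pL)\le4/3$. $\square$

**Corollary 3.1:** *Let $cR<M$ and $\varepsilon=R/(2^{1/4}M)$. Then SF has the $(R,c)$-guarantee, and $\rho'<\rho$ for every $w$. In particular, SF meets all three resource bounds of Theorem 2.1.*

PROOF. Expanding the squares gives $\|\mathbf o\|^4\le2\|f(\mathbf o)\|^2$ and $\|\mathbf q\|^4\le\|g(\mathbf q)\|^2$. Thus $\varepsilon B\|\mathbf q\|\le R$. Multiplying the accuracy bound of Theorem 3.1 by $B\|\mathbf q\|$ gives the guarantee.

Let $\Delta=(c^2-1)R^2/M^2$. By Lemma 3.3, Equation 1, and Bernoulli's inequality,

$$\rho\ge\Big(\frac{s(R)}{s(cR)}\Big)^{4/3}\ge(1+\Delta)^{-2/3}\ge1-\tfrac23\Delta.$$

On the other hand, $\rho'\le1-\theta(c^2-1)\varepsilon^2=1-\theta\Delta/\sqrt2$, and $\theta/\sqrt2>0.67>2/3$. $\square$

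### 3.4 Nearest Hyperplane Hashing

For NH itself, the following bound replaces extreme value theory. It uses the classical decomposition by the first success run (cf. [10, Chapter XIII]).

**Lemma 3.4:** *Let $m,k\ge1$ and $0<\beta<1$. Consider $m+k$ independent trials, each succeeding with probability at least $\beta$. The probability $u$ that they contain no $k$ consecutive successes is at most $1/(m(1-\beta)\beta^k)$.*

PROOF. Lowering the success probabilities only increases $u$, so assume that they equal $\beta$. For $1\le j\le m$, consider the event that trials $1,\dots,j-1$ contain no such run, trial $j$ fails, and the next $k$ trials succeed. It has probability at least $u(1-\beta)\beta^k$. On this event the first run ends at trial $j+k$, so the $m$ events are disjoint. $\square$

Let $p_0=p(2M)$, and set

$$K=\Big\lceil\frac{\ln n}{\ln(1/p_2)}\Big\rceil,\qquad m=\Big\lceil\frac{4n^\rho}{p_0(1-p_1)}\Big\rceil,\qquad t=m+K.$$

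Both $p_1$ and $p_2$ lie between $p(2M)$ and $p(\sqrt2M)$. Hence $K=O(\log n)$ and $t=O(n^\rho)$, with constants depending only on $w/M$.

Every pair $(i,\mathbf p)$ is an entry. Its score is the number of consecutive positions, read circularly from $i$, on which the strings of $\mathbf p$ and $\mathbf q$ agree, capped at $K$.

PROOF OF THEOREM 2.1.

*Accuracy.* Let $r=\max\{R,\delta^*\}$, and call $\mathbf p$ far if $\delta(\mathbf p)>cr$. We may assume $cr<M$, since otherwise no point is far. Put

$$\beta_1=p(s(r)),\qquad\beta_2=p(s(cr)),\qquad\rho(r)=\frac{\ln(1/\beta_1)}{\ln(1/\beta_2)},\qquad k=\Big\lceil\frac{\ln n}{\ln(1/\beta_2)}\Big\rceil\le K.$$

If $\delta^*\le R$, then $\rho(r)=\rho$. If $\delta^*>R$, Appendix A shows that $\rho(r)\le\rho$.

Take $\tau=k$ in Lemma 3.1. An entry of a far point is high with probability at most $\beta_2^k\le1/n$, which is (b). Moreover,

$$(1-\beta_1)\beta_1^k\ge(1-\beta_1)\beta_1n^{-\rho(r)}\ge(1-p_1)p_0n^{-\rho}\ge4/m.$$

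Lemma 3.4, applied to the collisions of $\mathbf p^*$ with $\mathbf q$ in positions $1,\dots,m+k$, gives (a).

*Indexing Phase.* Computing $M$ and then the strings, one point at a time, takes $O(ntd^2)$ time. Let $\prec_i$ order strings lexicographically by their rotations starting at $i$. Ties are broken by identifier, and the query has identifier $0$. As in [14], we store the array $A_i$ of points sorted by $\prec_i$. We also store the strings and each point's rank in each array, for $O(nt)$ words in total.

For $i<t$ we use the radix-sorting rule, familiar from [9]:

$$x\prec_i y\iff x_i<y_i,\ \text{ or }\ x_i=y_i\text{ and }x\prec_{i+1}y.\tag{4}$$

Sort $A_t$ directly in $O(nt\log n)$ time. By Equation 4, each of $A_{t-1},\dots,A_1$ then follows by a stable sort on one letter, in $O(n\log n)$ time.

*Query Phase.* Hash the query in $O(td^2)$ time, and locate it in $A_t$ by binary search in $O(t\log n)$ time. Once its position in $A_{i+1}$ is known, Equation 4 compares it with any point under $\prec_i$ in constant time. Each remaining binary search therefore costs $O(\log n)$.

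In each $A_i$, scores are non-increasing as we move away from the query's position in either direction. A heap merges these $2t$ sorted lists and extracts the best $4t$ entries. This takes $O(t)$ heap operations and $O(t)$ score evaluations, each costing $O(\log t+K)=O(\log n)$. Verification costs $O(td)$. $\square$

**Remarks.** Our implementation caps match lengths and counts entries rather than distinct points. These two conventions make the time bound hold in the worst case. The accuracy proof also applies to the rule of [14], which selects distinct points by uncapped match length. With $4t$ candidates it succeeds on the same event, because then $\mathbf p^*$ has a match of length $k$ and fewer than $4t$ far points do.

## 4 CONCLUSION

The bounds of [11], with the radius and query scale made explicit, follow from counting the entries above a threshold. For random slabs, the count comes from an exact Gaussian identity and gives a smaller exponent and linear dependence on $d$. For NH, it comes from a bound on disjoint events. These results are theoretical, and we make no claim about the practical speed of SF.

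## A MONOTONICITY OF THE NH EXPONENT

This appendix is needed only to extend the NH guarantee beyond the fixed-radius case, to $\delta^*>R$. We show that $\rho(r)=L(s(r))/L(s(cr))$ is non-increasing on $(0,M/c]$.

Write $s=s(r)$, and take $p$, $D$, and $y$ from Equation 3. Then

$$\kappa(r):=\frac{d\ln L(s(r))}{d\ln r}=\frac{2r^2}{s^2}\cdot\frac{D}{pL}=\frac{2r^2}{s^4}\cdot(sD)\cdot\frac{s}{1-p}\cdot\frac{1-p}{p\ln(1/p)}.$$

Each of the four factors is positive and non-decreasing in $r\in(0,M]$:

1. The first equals $r^2/(2(M^2+r^2)^2)$.
2. The second is a constant multiple of $(1-e^{-y^2/2})/y^2$, which decreases in $y=w/s$.
3. The third is the reciprocal of $\mathbb E\min\{1/s,\,|Z|/w\}$.
4. The fourth decreases in $p$, because $p\ln(1/p)$ is concave and vanishes at $1$. In turn, $p$ decreases in $r$.

Hence $\ln(1/\rho(r))=\int_1^c\kappa(xr)\,dx/x$ is non-decreasing for $cr\le M$. $\square$

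## REFERENCES

[1] M. Aumüller, T. Christiani, R. Pagh, and F. Silvestri. 2018. Distance-sensitive hashing. In *PODS*. 89–104.

[2] Y. Bachrach et al. 2014. Speeding up the Xbox recommender system using a Euclidean transformation for inner-product spaces. In *RecSys*. 257–264.

[3] M. Bawa, T. Condie, and P. Ganesan. 2005. LSH Forest: Self-tuning indexes for similarity search. In *WWW*.

[4] L. Becchetti, A. Clementi, L. Gualà, E. Natale, L. Pepè Sciarria, and A. Straziota. 2026. A tour of locality sensitive filtering on the sphere. arXiv:2604.24323.

[5] A. Becker, L. Ducas, N. Gama, and T. Laarhoven. 2016. New directions in nearest neighbor searching with applications to lattice sieving. In *SODA*.

[6] T. Christiani. 2017. A framework for similarity search with space-time tradeoffs using locality-sensitive filtering. In *SODA*. arXiv:1605.02687.

[7] T. Christiani. 2017. Fast locality-sensitive hashing frameworks for approximate near neighbor search. arXiv:1708.07586.

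[8] M. Datar, N. Immorlica, P. Indyk, and V. S. Mirrokni. 2004. Locality-sensitive hashing scheme based on p-stable distributions. In *SoCG*. 253–262.

[9] R. Durbin. 2014. Efficient haplotype matching and storage using the positional Burrows–Wheeler transform (PBWT). *Bioinformatics* 30, 9.

[10] W. Feller. 1968. *An Introduction to Probability Theory and Its Applications*, Vol. I (3rd ed.). Wiley.

[11] Q. Huang, Y. Lei, and A. K. H. Tung. 2021. Point-to-hyperplane nearest neighbor search beyond the unit hypersphere. In *SIGMOD*. doi:10.1145/3448016.3457240.

[12] P. Indyk and R. Motwani. 1998. Approximate nearest neighbors: Towards removing the curse of dimensionality. In *STOC*. 604–613.

[13] P. Jain, S. Vijayanarasimhan, and K. Grauman. 2010. Hashing hyperplane queries to near points with applications to large-scale active learning. In *NeurIPS*. 928–936.

[14] Y. Lei, Q. Huang, M. Kankanhalli, and A. K. H. Tung. 2020. Locality-sensitive hashing scheme based on longest circular co-substring. In *SIGMOD*. 2589–2599. arXiv:2004.05345.

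[15] W. Liu, J. Wang, Y. Mu, S. Kumar, and S.-F. Chang. 2012. Compact hyperplane hashing with bilinear functions. In *ICML*. 467–474.

[16] B. Neyshabur and N. Srebro. 2015. On symmetric and asymmetric LSHs for inner product search. In *ICML*. 1926–1934.

[17] N. Pham and T. Liu. 2022. Falconn++: A locality-sensitive filtering approach for approximate nearest neighbor search. arXiv:2206.01382.
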